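\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Unbiased Wright-Fisher likelihoods without a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof that the likelihood estimator of Garc\'ia-Pareja and Nobile for Wright-Fisher diffusions is unbiased, converges uniformly in the parameter and has consistent maximizers. It\^o's formula, applied to exponentially tilted polynomials, gives a linear equation for the law of the diffusion at a fixed time. Iterating this equation produces the mean of the estimator term by term. Girsanov's theorem, conditioning on path space, rejection sampling and probability in Banach spaces are not needed. We treat scalar diffusions first and coupled diffusions afterwards. An example shows that a continuity property used in the original proof has to be counted among the hypotheses.
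\end{abstract}

\section{Introduction}\label{sec:intro}

The likelihood of a discretely observed diffusion is a product of transition densities that can seldom be evaluated. Monte Carlo maximum likelihood replaces it by a random function of the parameter. To justify the replacement, one shows that this function has the correct mean and that its averages converge uniformly.

We consider this problem for the Wright-Fisher diffusion on $[0,1]$,
\begin{equation}\label{eq:WF}
dX_s=\big[\alpha(X_s)+X_s(1-X_s)\eta(X_s;\vartheta)\big]ds+\sqrt{X_s(1-X_s)}\,dB_s,
\end{equation}
which models the frequency of an allele. Here $\alpha(z)=\frac12(\theta_a-(\theta_a+\theta_A)z)$ accounts for mutation at known rates $\theta_a,\theta_A>0$, and $\eta$ for selection with an unknown parameter $\vartheta$. The process with $\eta\equiv0$ is called neutral.

Garc\'ia-Pareja and Nobile \cite{GN} constructed an unbiased estimator of the likelihood of \eqref{eq:WF}, and proved uniform convergence of its averages and convergence of their maximizers. Their argument follows \cite{BPRF,BPR}. Girsanov's theorem compares the selected and neutral laws on path space, and Bayes' formula transfers the comparison to bridges. The resulting path functional is interpreted as the acceptance probability of a rejection sampler driven by a marked Poisson process, which is thinned to cover all parameters at once. The strong law in a separable Banach space then gives uniformity. The rejection and thinning steps can be replaced by the Poisson estimator calculation of \cite{BPRF}, but this still leaves the change of measure and its conditioning on the endpoint.

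Our approach works only with the law of $X_t$ at a fixed time. Conjugation by an exponential turns the selection drift into a multiplication operator. The neutral semigroup acts on polynomials by a matrix exponential, so no regularity theory is needed at the boundary. It\^o's formula then gives a linear integral equation, and the $k$th term in its iterative solution is the contribution to the estimator's mean from samples with $k$ Poisson points. This one computation replaces all the path-space steps above. For uniformity, the strong law for real random variables is enough.

The ingredients have a history. Solving an integral equation by sampling its iterates is the von Neumann--Ulam method; see Wagner \cite{Wagner} for functional integrals and \cite{BK,Paulot} for diffusions. The closest expansion to ours is that of Schraiber \cite{Schraiber}, who obtained a series around the neutral density from Girsanov's formula, for genic selection without mutation. Exponentially tilted polynomials are used in the spectral method of \cite{SS} and in the gamma duality of \cite{SJR}, and the matrix exponential is standard for polynomial processes \cite{CKT}. The finite-net argument for uniformity is classical \cite{Jennrich}, and a classical route to consistency is already mentioned in \cite[Section 3]{BPR}. Our contribution is the direct derivation of the estimator of \cite{GN} from the generator, together with the counterexample in Section \ref{sec:examples}.

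Section \ref{sec:approach} states the assumptions and derives the transition density. Section \ref{sec:MC} recalls the estimator and proves the theorem. Section \ref{sec:examples} contains two examples, Section \ref{sec:coupled} covers the coupled diffusion, and Section \ref{sec:conclusion} concludes.

\section{Estimation approach}\label{sec:approach}

Let $\Theta\subset\mathbb{R}^d$ be compact. The process starts at $x^0\in[0,1]$ and is observed to take the values $x^1,\dots,x^n\in(0,1)$ at times $t_1<\dots<t_n$, where $t_1>t_0=0$.\footnote{An observation at an endpoint has probability zero. There the density is $0$ for all $\vartheta$, or $\infty$ for all $\vartheta$, unless the corresponding mutation rate equals $1$. In that case the proofs below apply unchanged.} The likelihood is
\[
\mathcal{L}^n(\vartheta)=\prod_{i=1}^n L^i(\vartheta),\qquad L^i(\vartheta)=p_\vartheta(x^{i-1},x^i;t_i-t_{i-1}),
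\]
where $p_\vartheta(x,\cdot\,;t)$ is the density of $X_t$ given $X_0=x$, in its version continuous on $(0,1)$. Lemma \ref{lem:series} shows that this version exists. A generic factor is written $L(\vartheta)=p_\vartheta(x,y;t)$.

With primes denoting derivatives in $z$, put
\[
A(z;\vartheta)=\int_0^z\eta(w;\vartheta)\,dw,\qquad
\phi(z;\vartheta)=\tfrac12z(1-z)(\eta^2+\eta')(z;\vartheta)+\alpha(z)\eta(z;\vartheta).
\]
The assumptions of \cite{GN} are as follows.
\begin{enumerate}
\item For every $\vartheta$, the function $\eta(\cdot\,;\vartheta)$ belongs to $C^1[0,1]$.
\item For every $z$, the function $\eta(z;\cdot)$ is continuous.
\item There are continuous $\phi^\pm:\Theta\to\mathbb{R}$ with $\phi^-(\vartheta)\le\phi(z;\vartheta)\le\phi^+(\vartheta)$ for all $z,\vartheta$.
\item For every $z$, the function $A(z;\cdot)$ is continuous.
\end{enumerate}
The convergence proof in \cite{GN} also uses the property
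\begin{enumerate}
\item[(C)] For every $z$, the function $\phi(z;\cdot)$ is continuous.
\end{enumerate}
There (C) is deduced from Assumption 2, which is correct if that assumption is understood to cover $\eta'$ as well as $\eta$. Without (C) both convergence statements are false, as Section \ref{sec:examples} shows, so we list it explicitly. Unbiasedness does not require it.

The neutral process has the classical transition density \cite{EG}, \cite[Eq.~(4)]{JS}
\begin{equation}\label{eq:neutral}
\begin{gathered}
p(x,y;t)=\sum_{m\ge0}q_m(t)\,w_m(x,y),\\
w_m(x,y)=\sum_{l=0}^m\binom ml x^l(1-x)^{m-l}\,
\frac{y^{\theta_a+l-1}(1-y)^{\theta_A+m-l-1}}{B(\theta_a+l,\theta_A+m-l)},
\end{gathered}
\end{equation}
where $(q_m(t))_{m\ge0}$ is a probability distribution. For $y\in(0,1)$ this density is positive, is continuous in $y$ and satisfies the Chapman--Kolmogorov equation.\footnote{After division by $y^{\theta_a-1}(1-y)^{\theta_A-1}$, the function $w_m$ is a polynomial of size $O(3^m)$ on $[0,1]^2$, as one sees by restricting the beta integral to $[\frac13,\frac23]$. The series in \cite[Eq.~(5)]{JS} gives $q_m(t)=O(e^{-m^2t/4})$. So the divided series converges uniformly on $[0,1]^2$, and both sides of the Chapman--Kolmogorov equation are continuous in $y$.}

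Fix $x\in[0,1]$, $t>0$ and a rate $\lambda>0$ with $\lambda\ge\max_\Theta(\phi^+-\phi^-)$. A \emph{skeleton} is a list $\xi=((s_1,z_1),\dots,(s_k,z_k))$ with $k\ge0$, $0<s_1<\dots<s_k<t$ and $z_i\in(0,1)$. The symbol $\int d\xi$ denotes the sum over $k$ of the Lebesgue integrals in these variables, the empty skeleton having mass one. With $(s_0,z_0)=(0,x)$ and $(s_{k+1},z_{k+1})=(t,y)$, define
\[
\rho_y(\xi)=e^{-\lambda t}\lambda^k\prod_{i=0}^kp(z_i,z_{i+1};s_{i+1}-s_i),\qquad
a(\xi;\vartheta)=\prod_{i=1}^kg(z_i;\vartheta),
\]
where $g=1-(\phi-\phi^-)/\lambda$ takes values in $[0,1]$. Integrating out the $z_i$ and then the $s_i$ gives
\begin{equation}\label{eq:mass}
\int\rho_y(\xi)\,d\xi=\sum_{k\ge0}e^{-\lambda t}\frac{(\lambda t)^k}{k!}\,p(x,y;t)=p(x,y;t).
\end{equation}
Inserting the weight $a$ in this integral gives the density under selection, up to an explicit factor.

\begin{lemma}\label{lem:series}
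Under Assumptions 1 and 3, let $X$ be any solution of \eqref{eq:WF} with $X_0=x$. Then $X_t$ has the density
\begin{equation}\label{eq:series}
p_\vartheta(x,y;t)=e^{A(y;\vartheta)-A(x;\vartheta)-t\phi^-(\vartheta)}\int a(\xi;\vartheta)\rho_y(\xi)\,d\xi,
\end{equation}
which is continuous in $y\in(0,1)$.
\end{lemma}

\begin{proof}
We omit the argument $\vartheta$. Let $\G f=\frac12z(1-z)f''+\alpha f'$ and $\G_\eta f=\G f+z(1-z)\eta f'$ be the neutral and selected generators. Since $(e^{-A}f)'=e^{-A}(f'-\eta f)$ and $(e^{-A}f)''=e^{-A}(f''-2\eta f'+(\eta^2-\eta')f)$, we have
\begin{equation}\label{eq:conj}
\G_\eta(e^{-A}f)=e^{-A}(\G f-\phi f).
\end{equation}

Let $f$ be a polynomial. As $\G$ does not raise degrees, $u(s,\cdot)=e^{(t-s)\G}f$ is given by a matrix exponential. It is smooth and satisfies $\partial_su+\G u=0$. It\^o's formula for the neutral process therefore gives $u(s,\cdot)=P_{t-s}f$, where $P$ is the neutral semigroup, with kernel $p$. By \eqref{eq:conj}, the function
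\[
v(s,z)=e^{(\lambda+\phi^-)s+A(x)-A(z)}u(s,z)
\]
satisfies $(\partial_s+\G_\eta)v=(\lambda+\phi^--\phi)v=\lambda gv$. Apply It\^o's formula to $v(s,X_s)$ and take expectations. The stochastic integral has a bounded integrand, and hence mean zero. In terms of the finite measures $\mu_s(f)=\E[e^{(\lambda+\phi^-)s+A(x)-A(X_s)}f(X_s)]$, the result is
\begin{equation}\label{eq:duhamel}
\mu_t(f)=P_tf(x)+\lambda\int_0^t\mu_s(g\,P_{t-s}f)\,ds.
\end{equation}
Each side integrates $f$ against a finite measure on $[0,1]$, and such a measure is determined by its moments. Thus \eqref{eq:duhamel} holds for every bounded Borel $f$ and every $t>0$.

Now substitute \eqref{eq:duhamel} into itself repeatedly. The remainder containing $r$ time integrals is at most $\|f\|_\infty\sup_{s\le t}\mu_s(1)\,(\lambda t)^r/r!$ in absolute value, which tends to zero. Hence
\begin{align*}
\mu_t(f)&=\sum_{k\ge0}\lambda^k\int_{0<s_1<\dots<s_k<t}
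\big(P_{s_1}\,g\,P_{s_2-s_1}\cdots g\,P_{t-s_k}f\big)(x)\,ds_1\cdots ds_k\\
&=e^{\lambda t}\int_0^1f(y)\int a(\xi)\rho_y(\xi)\,d\xi\,dy,
\end{align*}
where $g$ acts by multiplication and the term $k=0$ is $P_tf(x)$. Replacing $f$ by $e^Af$ shows that \eqref{eq:series} is a density of $X_t$.

Finally, as $y'\to y$ we have $\rho_{y'}\to\rho_y$ pointwise, and the total masses converge by \eqref{eq:mass}. Scheff\'e's lemma gives convergence in $L^1(d\xi)$. Since $0\le a\le1$, continuity follows.
\end{proof}

\section{Unbiased Monte Carlo estimator}\label{sec:MC}

The estimator of \cite{GN} is a function of a pair $\Lambda=(\Xi,M)$ of independent random elements whose laws do not involve $\vartheta$. We describe them in turn.

\subsection{Skeletons of neutral Wright-Fisher bridges}

Draw the points of a Poisson process of rate $\lambda$ on $(0,t)$, and sample at these times a neutral bridge from $x$ to $y$. Let $\Xi$ be the resulting skeleton. The times have density $e^{-\lambda t}\lambda^k$. Given the times, the values have density $\prod_{i=0}^kp(z_i,z_{i+1};s_{i+1}-s_i)/p(x,y;t)$, by the definition of the bridge. So $\Xi$ has density $\rho_y/p(x,y;t)$.

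\subsection{Estimation of the neutral density}

Let $M$ have distribution $(q_m(t))_{m\ge0}$ and put $W=w_M(x,y)$, so that $\E W=p(x,y;t)$ by \eqref{eq:neutral}. Exact samplers for $M$ and for the bridge are given in \cite{JS}. The estimator and its average over independent copies $\Lambda^j$ of $\Lambda$ are
\begin{equation}\label{eq:estimator}
L(\Lambda,\vartheta)=W\,e^{A(y;\vartheta)-A(x;\vartheta)-t\phi^-(\vartheta)}\,a(\Xi;\vartheta),\qquad
L_N(\vartheta)=\frac1N\sum_{j=1}^NL(\Lambda^j,\vartheta).
\end{equation}
Forming such an average $L^i_N$ independently for each observation gives $\mathcal{L}^n_N=\prod_{i=1}^nL^i_N$.

\subsection{Theoretical guarantees}

The following statement comprises the unbiasedness result of \cite[Section 3]{GN} and Corollaries 1 and 2 of that paper.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 hold.
\begin{enumerate}
\item[(i)] For every $\vartheta$ and $N$, we have $\E L(\Lambda,\vartheta)=L(\vartheta)$ and $\E\mathcal{L}^n_N(\vartheta)=\mathcal{L}^n(\vartheta)$.
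\end{enumerate}
Under {\rm(C)}, the likelihood and its estimators are continuous on $\Theta$, and almost surely the following hold as $N\to\infty$.
\begin{enumerate}
\item[(ii)] $\sup_\Theta|L_N-L|\to0$ and $\sup_\Theta|\mathcal{L}^n_N-\mathcal{L}^n|\to0$.
\item[(iii)] If $\mathcal{L}^n$ has a unique maximizer $\vartheta^n$, then every sequence of maximizers $\vartheta^n_N$ of $\mathcal{L}^n_N$ converges to $\vartheta^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By independence, $\E[Wa(\Xi;\vartheta)]=p(x,y;t)\,\E a(\Xi;\vartheta)=\int a(\xi;\vartheta)\rho_y(\xi)\,d\xi$. Thus $\E L(\Lambda,\vartheta)$ is the right side of \eqref{eq:series}. The second identity follows from the independence of the $n$ factors.

(ii) By Assumptions 3, 4 and (C), $L(\Lambda,\cdot)$ is a finite product of continuous functions. Also $0\le L(\Lambda,\cdot)\le\kappa W$, where $\kappa$ is the maximum over $\Theta$ of the exponential in \eqref{eq:estimator}. Put
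\[
D_\delta(\Lambda)=\sup_{|\vartheta-\vartheta'|\le\delta}|L(\Lambda,\vartheta)-L(\Lambda,\vartheta')|\le\kappa W.
\]
This is measurable, since a countable dense set of pairs gives the same supremum. Uniform continuity and dominated convergence give $\E D_\delta\to0$ as $\delta\to0$. By (i), $|L(\vartheta)-L(\vartheta')|\le\E D_\delta$ whenever $|\vartheta-\vartheta'|\le\delta$. So $L$ is continuous, and for a finite $\delta$-net $F\subset\Theta$,
\[
\sup_\Theta|L_N-L|\le\max_F|L_N-L|+\frac1N\sum_{j=1}^ND_\delta(\Lambda^j)+\E D_\delta.
\]
By the strong law for real random variables, the right side tends to $2\E D_\delta$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ proves the first claim. The second follows because a finite product preserves uniform convergence to bounded limits.

(iii) Since $\mathcal{L}^n_N(\vartheta^n_N)\ge\mathcal{L}^n_N(\vartheta^n)$, we have
\[
\mathcal{L}^n(\vartheta^n_N)\ge\mathcal{L}^n(\vartheta^n)-2\sup_\Theta|\mathcal{L}^n_N-\mathcal{L}^n|.
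\]
By (ii) and continuity, every limit point of $(\vartheta^n_N)_N$ maximizes $\mathcal{L}^n$ and so equals $\vartheta^n$. As $\Theta$ is compact, the sequence converges.
\end{proof}

A variant in \cite{GN} averages $W$ and $a(\Xi;\vartheta)$ separately and then multiplies the two averages. The theorem holds for it too. Independence gives the same mean. The average of $W$ converges by the strong law, and the remaining factor converges uniformly by the proof of (ii) with the constant $p(x,y;t)$ in place of $W$.

\section{Examples}\label{sec:examples}

For diploid selection with dominance $h$, we have $\eta(z;\vartheta)=\vartheta(z+h(1-2z))$. Both $A$ and $\phi$ are polynomials in $(z,\vartheta)$. Hence all the hypotheses hold on any compact $\Theta$, with $\phi^-=\min_z\phi$ and $\phi^+=\max_z\phi$. This covers the models simulated in \cite{GN}.

Our second example, which plays no part in the proof, shows that (ii) and (iii) can fail under Assumptions 1--4 alone. Take $n=1$, $\theta_a=\theta_A=1$, $x=t=\frac14$ and $y=\frac34$, and write $p=p(x,y;t)$. For $\varepsilon,b\in(0,1)$ to be chosen, let $\Theta=[0,\varepsilon]\cup\{2\}$ and
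\[
\eta(z;0)=0,\qquad\eta(z;\vartheta)=-\vartheta\sin(z/\vartheta)\quad(0<\vartheta\le\varepsilon),\qquad\eta(z;2)=b.
\]
Assumptions 1--4 hold with $\phi^\pm=\pm1$, and we take $\lambda=2$. For $\psi:[0,1]\to[-1,1]$, put
\[
T(\psi)=We^t\prod_i\frac{1-\psi(z_i)}2,
\]
where the product runs over $\Xi$. Then $L(\Lambda,\vartheta)=e^{A(y;\vartheta)-A(x;\vartheta)}T(\phi(\cdot\,;\vartheta))$. The functional $T$ is decreasing in $\psi$, and $\E T(c)=pe^{-ct}$ for a constant $c$. With $\beta(z)=\frac12z(1-z)$, we have $\ell:=\E T(-\beta)>p$, because $\Xi$ is nonempty with positive probability.

As $\vartheta\downarrow0$, uniformly in $z$,
\[
A(z;\vartheta)\to0,\qquad\phi(z;\vartheta)=-\beta(z)\cos(z/\vartheta)+O(\vartheta).
\]
Given their number, the $z_i$ have a joint density. On expanding $\prod_i(1+\beta(z_i)\cos(z_i/\vartheta))$, the Riemann--Lebesgue lemma shows that the mean of each nonconstant term tends to zero. Dominated convergence in the number of points then gives $L(\vartheta)\to p=L(0)$. Moreover $|\phi(\cdot\,;2)|\le b$, so $pe^{b/4}\le L(2)\le pe^{3b/4}$. We can therefore choose first $b$ and then $\varepsilon$ so that
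\[
\sup_{[0,\varepsilon]}L<L(2)<\ell.
\]
In particular, $2$ is the unique maximizer of the likelihood.

The first $N$ skeletons contain finitely many values $z$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\vartheta\downarrow0$ along which $\cos(z/\vartheta)\to1$ for all of them. Along this sequence, $L_N(\vartheta)$ tends to the average of the $N$ copies of $T(-\beta)$. The strong law gives
\[
\liminf_{N\to\infty}\,\sup_{[0,\varepsilon]}L_N\ge\ell\qquad\text{almost surely},
\]
so (ii) fails. Since $L_N(2)\to L(2)<\ell$, the isolated point $2$ is not a maximizer of $L_N$ for large $N$, and no sequence of maximizers converges to it.

\section{The estimator for the coupled Wright-Fisher diffusion}\label{sec:coupled}

The same proof applies to the model with $J$ interacting loci in \cite[Section 5]{GN}; see also \cite{GHK}. Its coordinates are driven by independent Brownian motions, and its generator on $[0,1]^J$ is
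\[
\sum_{k=1}^J\Big[\tfrac12z^k(1-z^k)\partial_k^2+\big(\alpha(z^k)+z^k(1-z^k)V^k(z;\vartheta)\big)\partial_k\Big],
\qquad V^k=b^k+\sum_{l\ne k}c^{kl}z^l.
\]
Superscripts index loci. The coefficients $b^k$ and $c^{kl}$ are linear in $\vartheta$, and $c^{kl}=c^{lk}$ because the pairwise interactions are symmetric. Put
\[
A=\sum_kb^kz^k+\sum_{k<l}c^{kl}z^kz^l,\qquad
\phi=\sum_k\Big[\tfrac12z^k(1-z^k)(V^k)^2+\alpha(z^k)V^k\Big].
\]
Then $\partial_kA=V^k$ and $\partial_kV^k=0$. Applying \eqref{eq:conj} in each coordinate and summing gives the same identity for the coupled generator. The neutral generator does not raise the total degree of a polynomial, and finite measures on $[0,1]^J$ are determined by their moments. Thus the proof of Lemma \ref{lem:series} holds as written, with neutral density $\prod_kp(x^k,y^k;t)$.

The functions $A$ and $\phi$ are polynomials in $(z,\vartheta)$, so they are continuous and continuous bounds $\phi^\pm$ exist. Choose one rate $\lambda$ for all $\vartheta$, as before. In \eqref{eq:estimator}, let $\Xi$ record $J$ independent neutral bridges at common Poisson times, and let $W=\prod_kw_{M^k}(x^k,y^k)$ with independent copies $M^k$ of $M$. Theorem \ref{thm:main} and its proof then hold without change.

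\section{Conclusion}\label{sec:conclusion}

The estimator of Garc\'ia-Pareja and Nobile samples the iterative solution of the linear equation \eqref{eq:duhamel}. That equation follows from the product rule and It\^o's formula, and it does not presuppose uniqueness in law for the process with selection. Once the mean is identified, uniform convergence and consistency need only the ordinary strong law and compactness, for any number of loci.

The mutation rates must still be known. Changing them would require $A$ to contain multiples of $\log z$ and $\log(1-z)$, and $\phi$ would in general be unbounded. Joint estimation of mutation and selection therefore lies beyond this argument.

\end{document}
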